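\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{\mathcal B}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Ls}{\mathcal L}
\newcommand{\I}{\mathcal I}
\newcommand{\X}{\mathcal X}
\newcommand{\SG}{S_{\rm G}}
\newcommand{\hS}{\hat S_{\rm G}}
\newcommand{\eps}{\epsilon}

\title{Rate-Optimal Estimation of the Distribution of a Ratio of Paired Event Times under Smooth Hazards and Arbitrary Conditionally Independent Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The growth modulation index (GMI) compares a patient's times to progression on two successive treatments. Chen et al.\ (2021) proposed kernel Kaplan--Meier estimators of its survival function and derived a root-$n$ Gaussian limit. Such limits are usually proved when the probability of remaining uncensored is bounded away from zero, a condition that GMI data easily violate. We construct a recursive estimator that needs neither this condition nor a sample-size-dependent bandwidth. We assume conditionally independent censoring, a compact covariate space and a bounded range of thresholds. We also assume that the conditional hazard of GMI is uniformly smooth of order greater than $d/2$ in the $d$ continuous covariates. For every censoring distribution, covariate distribution and sample size, the maximal error of the estimated curve is within a constant factor of the local minimax error attainable when both distributions are known. If the inverse censoring survival function is integrable over thresholds and covariates, the estimator converges weakly at rate root-$n$ to the efficient Gaussian process. Otherwise no estimator is root-$n$ consistent throughout the model. When the optimal rate is slower than root-$n$ by a slowly varying factor and the hazard is bounded away from zero, the estimate at the largest threshold remains asymptotically normal with optimal variance. A trial with limited follow-up illustrates all three regimes.
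\end{abstract}

\section{Introduction}
Many targeted cancer drugs slow a tumor without shrinking it, so their phase II trials look for a delay in progression. Von Hoff \cite{vonhoff} suggested measuring this delay within each patient. If $T_0$ and $T_1$ are the times to progression on the prior and the new treatment, the growth modulation index (GMI) is $T_1/T_0$. The quantity to be estimated is its survival function $\SG(r)=\Pr(T_1/T_0>r)$, at thresholds such as $r=1.3$.

The time $T_1$ may be censored at $C_1$. Chen et al.\ \cite{chen} observed that the ratio is then dependently censored, because $T_1/T_0$ and $C_1/T_0$ share a denominator. They averaged kernel conditional Kaplan--Meier (KM) curves over $T_0$ and other covariates; see Akritas \cite{akritas} for a related construction. With $q$ further continuous covariates, their main result is root-$n$ weak convergence for a kernel of order $l>(q+1)/2$ and a bandwidth satisfying $na_n^{q+1}\to\infty$ and $na_n^{2l}\to0$. For $q>2$ they advised a dimension reduction through a proportional hazards model. A recent benchmarking study recommends the kernel KM method \cite{nichetti}.

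That result states no condition on the amount of censoring. Related weak convergence theorems for covariate-adjusted survival curves require the conditional probability of remaining uncensored to be bounded away from zero \cite{zeng,westling}. This positivity condition is particularly restrictive for GMI. Establishing that a patient's GMI exceeds $r$ takes follow-up of length $rT_0$, which is rarely available when $T_0$ is long.

In this paper we determine how well $\SG$ can be estimated under each censoring distribution, and give one estimator that achieves this accuracy for all of them. We assume conditionally independent censoring, compactly supported covariates, a bounded range of thresholds, and a GMI hazard that is smooth in the covariates. Any order of smoothness above $(q+1)/2$ suffices, and nothing further is assumed about the censoring or covariate distribution. We obtain matching finite-sample upper and lower bounds, a necessary and sufficient condition for root-$n$ weak convergence, and a Gaussian limit in borderline cases where that condition fails.

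The closest results are those of Pham et al.\ \cite{pham} and Mou et al.\ \cite{mou}. Pham et al.\ prove efficiency of a balancing estimator of survival on a fixed finite time grid. They assume a preliminary hazard estimator with error $o_p(n^{-1/4})$ and an integrable inverse at-risk probability at each time. We work in continuous time, use no preliminary estimator, need integrability only after averaging over time, and also treat infinite efficiency bounds. Mou et al.\ attain local minimax rates without positivity for linear functionals of a regression function in a reproducing kernel Hilbert space (RKHS). Here the functional is nonlinear, and the design is a risk set that changes with the outcomes.

Several of our ingredients are borrowed. The modulus of continuity and its duality with linear weights come from optimal recovery \cite{donoho}. Weights that trade imbalance against variance, and their convergence to inverse probability weights, are studied in \cite{kallus,hw}; sequential balancing appears in \cite{viviano}. Moving mass onto the risk set goes back to Efron \cite{efron}. Our penalty is tuned by accumulating its own cost, an idea taken from the AdaHedge algorithm \cite{derooij}. Gaussian limits at rates slower than root-$n$ are known for inverse probability weighting \cite{khan,ma}.

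Section 2 defines the estimator and states its properties. Section 3 works out the rates for a trial with limited follow-up, and Section 4 discusses the limitations. All proofs are in the Appendix.

\section{Methods}
Let $Y_1=\min(T_1,C_1)$, $\Delta_1=1\{T_1\le C_1\}$ and $X=(T_0,Z,V)$, where $T_0>0$, $Z$ contains $q\ge0$ continuous covariates and $V$ is categorical. We observe $n$ independent copies of $(X,Y_1,\Delta_1)$ and estimate $\SG$ on a fixed interval $[0,\rho]$. Let $\mu$ be the distribution of $X$, and put
\[
S_s(x)=\Pr(T_1/T_0>s\mid X=x),\qquad G_s(x)=\Pr(C_1/T_0\ge s\mid X=x).
\]
The counting and at-risk processes on the ratio scale are
\[
N_i(s)=\Delta_{1i}1\{Y_{1i}/T_{0i}\le s\},\qquad A_i(s)=1\{Y_{1i}/T_{0i}\ge s\}.
\]
For a signed measure $\nu$ we write $\nu(f)=\int f\,d\nu$, and $f\nu$ is the measure with density $f$ relative to $\nu$.

Smoothness is described by a Banach space $\B$ of continuous functions of $x$. Let $\Ls$ be the Banach space of jointly measurable functions $f_s(x)$, $0\le s\le\rho$, with $\|f\|_\Ls=\sup_s\|f_s\|_\B<\infty$. The following conditions hold throughout.
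\begin{itemize}
\item[(C1)] $X$ takes values in a compact metric space $\X$, and $T_1$ and $C_1$ are independent given $X$.
\item[(C2)] $\B$ contains the constants and is dense in $C(\X)$, and its unit ball is closed under uniform convergence. It is contained in an RKHS $\Hs$ with continuous kernel $k$, where $k(x,x)\le1$. For some $K$ and all $f,g\in\B$,
\[
\|fg\|_\B\le K\|f\|_\B\|g\|_\B,\qquad \|f\|_\Hs\le K\|f\|_\B .
\]
\item[(C3)] $S_r=\exp(-\int_0^r\lambda_s\,ds)$ for $r\le\rho$, where $\lambda\ge0$ and $\|\lambda\|_\Ls\le L$. The bound $L$ need not be known.
\end{itemize}
The independence in (C1) is the one used in the derivation of \cite{chen}; note that the conditioning includes $T_0$.

Suppose that $\X$ is a box in $\mathbb R^{q+1}$ times a finite set. Then (C2) holds for the H\"older and Sobolev spaces of any order $\alpha>(q+1)/2$, taken at each level of $V$. Indeed, these spaces are algebras, and they embed in a Sobolev space of order strictly between $(q+1)/2$ and $\alpha$, which is an RKHS \cite{triebel,wendland}. A convenient choice for every $q$ is $\B=\Hs$ with
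\begin{equation}\label{laplace}
k(x,x')=\exp\{-|(t_0,z)-(t_0',z')|\}\,1\{v=v'\},
\end{equation}
where $|\cdot|$ is the Euclidean norm. This gives the Sobolev space of order $(q+2)/2$. It covers hazards with $l$ uniformly bounded covariate derivatives for every integer $l>(q+1)/2$, which are the kernel orders allowed in \cite{chen}.

\paragraph{The estimator.}
We track an estimate $m_s$ of the measure $S_s\mu$, whose total mass is $\SG(s)$. Put $\|\nu\|_*=\sup\{\nu(f):\|f\|_\B\le1\}$, and let $[w]=\sum_iw_i\delta_{X_i}$ for $w\in\mathbb R^n$. Let $\mathcal W_s$ be the set of $w$ with $w_i=0$ whenever $A_i(s)=0$. Starting from $m_0=\mu_n=n^{-1}\sum_i\delta_{X_i}$ and $\eps_0=n^{-1/2}$, define
\begin{align}
w_s&=\mathop{\rm argmin}_{w\in\mathcal W_s}\Big\{\|m_{s-}-[w]\|_*+|w|^2/\eps_s\Big\},\qquad b_s=\|m_{s-}-[w_s]\|_*,\label{w}\\
dm_s&=-\sum_{i=1}^n w_{s,i}\,\delta_{X_i}\,dN_i(s),\qquad
d\eps_s=\big(b_s+|w_s|^2/\eps_s\big)\,ds.\label{m}
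\end{align}
The proposed estimator is $\hS(r)=m_r(\X)$.

Thus the surviving mass is represented by weights on the patients still at risk, and each progression removes that patient's weight. The process $\eps_s$ accumulates the cost of this representation, so that the penalty relaxes as information becomes scarce. If $\X$ is one point and $\|f\|_\B=|f|$, the recursion is the KM recursion with jumps capped at $\eps_s/2$. For the choice (\ref{laplace}), $\|[a]\|_*^2=\sum_{i,j}a_ia_jk(X_i,X_j)$, and (\ref{w}) is a second-order cone program. Weights can be negative. The curve $\max\{0,\inf_{s\le r}\hS(s)\}$ is monotone, lies in $[0,1]$, and has no larger maximal error than $\hS$.

\paragraph{Finite-sample properties.}
Write
\[
\ell(f)=\int_0^\rho\mu(f_s)\,ds,\qquad
\langle f,g\rangle_G=\int_0^\rho\mu(f_sg_sG_s)\,ds,\qquad \|f\|_G^2=\langle f,f\rangle_G .
\]
The difficulty of the problem is measured by
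\begin{equation}\label{modulus}
\Omega(t)=\sup\{\ell(f):\|f\|_\Ls\le t,\ \|f\|_G\le1\},\qquad \omega_n=n^{-1/2}\Omega(\sqrt n).
\end{equation}
These quantities depend on $\mu$ and $G$ but not on $\lambda$. Let $\Ls_+=\{\lambda\in\Ls:\inf\lambda>0\}$, an open subset of $\Ls$. Whenever we vary $\lambda$, we keep $\mu$, $G$ and the distribution of GMI given $X$ and GMI $>\rho$ fixed. A competing estimator $\hat\theta_n$ of $\SG(\rho)$ may depend on all three.

\begin{theorem}\label{t1}
Assume (C1)--(C3). There is a constant $C$, depending only on $\B,K,L,\rho$, such that the following hold for every $\mu$ and every $G$.
\begin{itemize}
\item[(a)] For all $n$, $\ E\sup_{r\le\rho}|\hS(r)-\SG(r)|^2\le C\omega_n^2$.
\item[(b)] For all $n$ and $t>0$, $\ E\eps_\rho^2\le C\omega_n^2$ and $\Pr\{\sup_{r\le\rho}|\hS(r)-\SG(r)|>t\eps_\rho\}\le C/t$.
\item[(c)] Let $\lambda\ge\underline\lambda>0$ and $\eta>0$. There is $c>0$, depending only on $\B,K,L,\rho,\underline\lambda,\eta$, such that for all $n$
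\[
\inf_{\hat\theta_n}\ \sup_{\lambda'\in\Ls_+:\,\|\lambda'-\lambda\|_\Ls\le\eta}
{\Pr}_{\lambda'}\{|\hat\theta_n-\SG(\rho;\lambda')|\ge c\,\omega_n\}\ge3/8 .
\]
\item[(d)] For any estimators $\hat\theta_n$ and positive $r_n=o(\omega_n)$, the set of $\lambda\in\Ls_+$ at which $\hat\theta_n-\SG(\rho)=O_p(r_n)$ is meagre, that is, a countable union of nowhere dense sets.
\end{itemize}
\end{theorem}

By (a) and (c), the local minimax error has order $\omega_n$, and knowing the censoring and covariate distributions gains at most a constant factor. Part (d) rules out a faster rate even at a typical fixed hazard. Part (b) shows that the recursion also reports the order of its own error.

\paragraph{Weak convergence.}
With $1/0=\infty$, let
\[
\I=\int_0^\rho E\Big\{\frac1{G_s(X)}\Big\}\,ds .
\]
Lemma \ref{l1} shows that $n\omega_n^2\uparrow\I$. Put $M_i(r)=N_i(r)-\int_0^rA_i(s)\lambda_s(X_i)\,ds$ and
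\[
\xi_i(r;g)=S_r(X_i)\Big\{1-\int_0^r\frac{g_s(X_i)}{S_s(X_i)}\,dM_i(s)\Big\}-\SG(r).
\]

\begin{theorem}\label{t2}
Assume (C1)--(C3). If $\I<\infty$, then uniformly in $r\le\rho$
\[
\sqrt n\{\hS(r)-\SG(r)\}=n^{-1/2}\sum_{i=1}^n\xi_i(r;1/G)+o_p(1).
\]
This process converges weakly in $\ell^\infty[0,\rho]$ to a zero-mean Gaussian process with covariance
\[
{\rm cov}\{S_r(X),S_t(X)\}+E\Big\{S_r(X)S_t(X)\int_0^{r\wedge t}\frac{\lambda_s(X)}{S_s(X)G_s(X)}\,ds\Big\}.
\]
If $\I=\infty$, every estimator of $\SG(\rho)$ fails to be root-$n$ consistent at all hazards outside a meagre subset of $\Ls_+$.
\end{theorem}

The function $\xi_i(r;1/G)$ is the efficient influence function of the nonparametric model \cite{zeng,westling}. It is also the influence function in \cite{chen}, with the indicator in their last integral read as the at-risk indicator. Their limit is therefore attainable throughout our model exactly when $\I<\infty$.

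Gaussian inference extends further. Call $\Omega$ \emph{slowly varying} if $\Omega(at)/\Omega(t)\to1$ as $t\to\infty$ for every $a>0$. This holds when $\I<\infty$, and it also allows rates such as $\{(\log n)/n\}^{1/2}$. Let $\hS^\dagger$ be the estimator computed from $\lfloor n/2\rfloor$ patients drawn at random without replacement.

\begin{theorem}\label{t3}
Assume (C1)--(C3), that $\lambda\ge\underline\lambda>0$ and that $\Omega$ is slowly varying. There are numbers $\sigma_n=\sigma_n(\lambda)\asymp\omega_n$ with the following properties.
\begin{itemize}
\item[(a)] $\{\hS(\rho)-\SG(\rho)\}/\sigma_n$ converges in distribution to $N(0,1)$.
\item[(b)] If $\hat c_n$ is the 95\% quantile of $|\hS^\dagger(\rho)-\hS(\rho)|$ given the data, then $\hS(\rho)\pm\hat c_n$ covers $\SG(\rho)$ with probability tending to $0.95$.
\item[(c)] If $\I=\infty$, then for any estimators $\hat\theta_n$ and any $\eta>0$,
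\[
\liminf_{n\to\infty}\ \sup_{\lambda'\in\Ls_+:\,\|\lambda'-\lambda\|_\Ls\le\eta}
\sigma_n(\lambda)^{-2}E_{\lambda'}\{\hat\theta_n-\SG(\rho;\lambda')\}^2\ge1 .
\]
\end{itemize}
For fixed $\mu$ and $G$, (a) and (b) hold uniformly over $\|\lambda\|_\Ls\le L$, $\lambda\ge\underline\lambda$.
\end{theorem}

The interval in (b) is computed without knowing the rate. By (c), the asymptotic variance is optimal, including its constant, although the usual efficiency bound is infinite.

\section{Example}
Consider a trial in which nobody is followed beyond time $\tau$. Let $\X$ be $[t_-,t_+]\times[0,1]^q$ times a finite set, with $0<t_-<t_+$. Let $\B$ be the H\"older space of order $\alpha>(q+1)/2$, whose members have derivatives of order $\lceil\alpha\rceil-1$ that are H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$. For some $\beta,\kappa,c_0>0$, suppose that
\begin{itemize}
\item[(E1)] the density of $T_0$ given $(Z,V)$ lies between two fixed positive multiples of $(t_+-t)^{\beta-1}$ on $(t_-,t_+)$;
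\item[(E2)] $\Pr(C_1\ge t\mid X=x)/(\tau-t)^\kappa\to c_0$ as $t\uparrow\tau$, uniformly in $x$.
\end{itemize}

\begin{corollary}\label{cor}
Assume (C1)--(C3), (E1) and (E2). If $\rho<\tau/t_+$, then $\I<\infty$. If $\rho>\tau/t_+$, then $\inf_n\omega_n>0$. If $\rho=\tau/t_+$, then
\[
\omega_n\asymp
\begin{cases}
n^{-1/2},&\kappa<\beta+1,\\
\{(\log n)/n\}^{1/2},&\kappa=\beta+1,\\
n^{-(\alpha+\beta+1)/(2\alpha+\beta+\kappa+1)},&\kappa>\beta+1 .
\end{cases}
\]
In the first of these cases $\I<\infty$, and in the second $\Omega$ is slowly varying.
\end{corollary}

The estimator attains each rate without knowing $\beta$, $\kappa$ or $\tau$. Uniform accrual and a uniformly distributed $T_0$ give $\kappa=\beta=1$. At $\rho=\tau/t_+$ positivity then fails, and even $E\{1/G_\rho(X)\}$ is infinite. Theorem \ref{t2} nevertheless gives root-$n$ weak convergence up to and including this threshold, beyond which the minimax error does not tend to zero. If instead $\kappa=2$, root-$n$ estimation throughout the model is impossible there, but Theorem \ref{t3} still gives a valid interval when the hazard is bounded away from zero.

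\section{Discussion}
Under (C1)--(C3), the effect of censoring on the estimation of the GMI distribution is described, up to constants, by the single quantity $\omega_n$. One recursion attains it for every censoring distribution, without estimating that distribution.

The results have limits. Covariates and thresholds must be bounded, and the constants can grow exponentially in $L\rho$. In particular, Theorem \ref{t1}(b) gives a band of the right order but not a calibrated one. The space $\B$ is chosen in advance. Any choice satisfying (C2) and (C3) gives the same limit when $\I<\infty$, but we do not claim adaptation to unknown smoothness when $\I=\infty$. Our theorems concern the recursion (\ref{w})--(\ref{m}), and we have not compared it numerically with the kernel KM estimator. Such a comparison at phase II sample sizes would be useful.

\section*{Appendix: Finite-sample and asymptotic properties of $\hS(r)$}
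The letter $C$ denotes constants depending only on $\B,K,L,\rho$, unless stated otherwise. Put $\|\nu\|_k=\|\int k(x,\cdot)\nu(dx)\|_\Hs$. By (C2), $\sup|f|\le K\|f\|_\B$ and $\|\nu\|_*\le K\|\nu\|_k$.

The unit ball of $\B$ is closed and convex in the separable space $C(\X)$, so $\|\int_s^t\lambda_u\,du\|_\B\le L\rho$. By the exponential series, multiplication by $S_t$, $1/S_t$ or $S_t/S_s$ has operator norm at most $e^{KL\rho}$ for $\|\cdot\|_\B$, and hence for $\|\cdot\|_*$. By (C1), $E\{A_i(s)\mid X_i\}=S_s(X_i)G_s(X_i)$. Also, the $M_i$ are orthogonal martingales with $d\langle M_i\rangle=A_i\lambda(X_i)\,ds$ in the observed filtration, which contains all $X_i$ at $s=0$ \cite{abgk}.

We first check that the recursion is well defined. The objective in (\ref{w}) is strictly convex and coercive, so it has a unique minimizer. For a given risk set, this minimizer is continuous in $\eps$, the $X_i$ and the coefficients of $m$. The minimum $F(\eps)$ satisfies $0\le F(\eps)\le\|m\|_*$, and $F(\eps')\le F(\eps)\le(\eps'/\eps)F(\eps')$ for $\eps\le\eps'$. Hence $F$ is Lipschitz on $[n^{-1/2},\infty)$. Between successive observed ratios, $m$ and $\mathcal W_s$ are constant, so $\dot\eps=F(\eps)$ has a unique solution. The weights are adapted and left-continuous, hence predictable. Since $|w_s|^2\le\eps_s\|m_{s-}\|_*$ and there are at most $n$ jumps, all these processes are bounded for each fixed $n$.

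\subsection*{A.1 The modulus}
For measurable $\gamma$ with $\|\gamma\|_G<\infty$, let $D(\gamma)=\int_0^\rho\|\mu-\gamma_sG_s\mu\|_*\,ds$. We take versions with $\mu(\gamma_s^2G_s)<\infty$ for every $s$.

\begin{lemma}\label{l1}
(i) $\omega_n\ge n^{-1/2}/C$, and $\Omega(t)\uparrow\I^{1/2}$ as $t\to\infty$.

(ii) For each $t>0$ there is $\gamma$ with $\|\gamma\|_G+tD(\gamma)\le\Omega(t)$.

(iii) If $\Omega$ is slowly varying, then $\omega_n\to0$, and there are $\gamma_n$ and $g_n\in\Ls$, not depending on $\lambda$, with
\begin{equation}\label{rep}
D(\gamma_n)=o(\omega_n),\quad \|g_n\|_\Ls=o(n\omega_n),\quad
\|g_n\|_G\sim\sqrt n\,\omega_n,\quad \|\gamma_n-g_n\|_G=o(\sqrt n\,\omega_n).
\end{equation}
If $\I<\infty$, then also $\|g_n-1/G\|_G\to0$.
\end{lemma}

\begin{proof}
(i) The constant $f=\min(1/\|1\|_\B,\rho^{-1/2})$ shows that $\Omega(1)\ge1/C$. The Cauchy--Schwarz inequality gives $\Omega(t)^2\le\I$. Conversely, $f=1/(G+\eta)$ satisfies $\|f\|_G^2\le\ell(f)$. The space $\Ls$ is dense in $L_2(ds\,d\mu)$, on which $\ell$ and $\|\cdot\|_G$ are continuous. Thus $\lim_t\Omega(t)^2\ge\ell\{1/(G+\eta)\}$, which increases to $\I$ as $\eta\downarrow0$.

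(ii) Give $\Ls\times L_2(G\,ds\,d\mu)$ the norm $\max(\|f\|_\Ls/t,\|g\|_G)$. On the diagonal, the functional $(f,f)\mapsto\ell(f)$ has norm $\Omega(t)$. By the Hahn--Banach and Riesz theorems,
\[
\ell(f)=\ell_1(f)+\langle\gamma,f\rangle_G,\qquad t\|\ell_1\|+\|\gamma\|_G\le\Omega(t).
\]
Here $\ell_1(f)=\int_0^\rho(\mu-\gamma_sG_s\mu)(f_s)\,ds$. Take a sequence, starting with $0$, that is uniformly dense in the unit ball of $\B$. At each $s$, let $f_s$ be the first of its first $j$ members that maximizes this integrand. Monotone convergence as $j\to\infty$ gives $\|\ell_1\|\ge D(\gamma)$.

(iii) Slow variation gives $\Omega(t)=o(t)$, so $\omega_n\to0$. Write $\Omega_n=\sqrt n\,\omega_n$, and choose $a_n\to\infty$ so slowly that $\Omega(a_n\sqrt n)\sim\Omega(\sqrt n/a_n)\sim\Omega_n$. Part (ii) with $t=a_n\sqrt n$ gives $\gamma_n$ with $\|\gamma_n\|_G\le\{1+o(1)\}\Omega_n$ and $D(\gamma_n)=o(\omega_n)$.

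Choose $f_n$ with $\|f_n\|_\Ls\le\sqrt n/a_n$, $\|f_n\|_G\le1$ and $\ell(f_n)\sim\Omega_n$, and put $g_n=\Omega_nf_n$. Then
\[
\langle\gamma_n,g_n\rangle_G\ge\ell(g_n)-D(\gamma_n)\|g_n\|_\Ls=\{1-o(1)\}\Omega_n^2 .
\]
Together with the upper bounds on $\|\gamma_n\|_G$ and $\|g_n\|_G$, this proves (\ref{rep}). If $\I<\infty$, then $\|g_n-1/G\|_G^2=\|g_n\|_G^2-2\ell(g_n)+\I\to0$.
\end{proof}

\subsection*{A.2 Proof of Theorem \ref{t1}(a) and (b)}
The rule for $\eps_s$ competes with every choice of weights, path by path.

\begin{lemma}\label{l2}
For $t\le\rho$, $\int_0^tb_s\,ds\le\eps_t$ and $\int_0^t|w_s|^2ds\le\eps_t^2$. For every measurable path $v_s\in\mathcal W_s$,
\[
\eps_t\le n^{-1/2}+\int_0^t\|m_s-[v_s]\|_*\,ds+2\Big(\int_0^t|v_s|^2ds\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The first two claims follow from $b_s\le\dot\eps_s$ and $|w_s|^2\le\eps_s\dot\eps_s$. Put $a=n^{-1/2}+(\int_0^t|v_s|^2ds)^{1/2}$. If $\eps_t\le a$, the third claim holds. Otherwise, after $\eps_s$ reaches $a$, (\ref{w}) gives $\dot\eps_s\le\|m_s-[v_s]\|_*+|v_s|^2/a$ for almost every $s$. Integrating from that time proves the claim.
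\end{proof}

By (\ref{m}) and $w_{s,i}A_i(s)=w_{s,i}$,
\[
d(m_s/S_s)=S_s^{-1}\Big\{\lambda_s(m_s-[w_s])\,ds-\sum_iw_{s,i}\delta_{X_i}\,dM_i(s)\Big\}.
\]
Integration gives the exact decomposition
\begin{equation}\label{dec}
m_t-S_t\mu=S_t(\mu_n-\mu)-S_tW_t+B_t,
\end{equation}
where
\[
W_t=\sum_i\delta_{X_i}\int_0^t\frac{w_{s,i}}{S_s(X_i)}\,dM_i(s),\qquad
B_t=\int_0^t\frac{S_t}{S_s}\lambda_s(m_s-[w_s])\,ds .
\]
We have $\|B_t\|_*\le C\int_0^tb_s\,ds$ and $E\|\mu_n-\mu\|_k^2\le1/n$. By orthogonality of the $M_i$, the compensator of $\|W_t\|_k^2$ is
\begin{equation}\label{comp}
\sum_ik(X_i,X_i)\int_0^t\frac{w_{s,i}^2\lambda_s(X_i)}{S_s(X_i)^2}\,ds\le C\int_0^t|w_s|^2ds .
\end{equation}
Let $e_t=\sup_{s\le t}\|m_s-S_s\mu\|_*$. Doob's inequality, Lemma \ref{l2} and $\eps_s\ge n^{-1/2}$ show that
\begin{equation}\label{stop}
Ee_\varsigma^2\le CE\eps_\varsigma^2\quad\text{for every stopping time }\varsigma\le\rho .
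\end{equation}

For a deterministic $\gamma$, define
\begin{equation}\label{v}
v_{s,i}=n^{-1}A_i(s)\gamma_s(X_i),\qquad d_s=\|[v_s]-S_s\mu\|_* .
\end{equation}
The measure $[v_s]$ is a sum of independent terms and has mean $\gamma_sS_sG_s\mu$. Hence
$E\|[v_s]-\gamma_sS_sG_s\mu\|_k^2\le E|v_s|^2\le\mu(\gamma_s^2G_s)/n$. Writing $\|\cdot\|_2$ for the root mean square, we obtain
\begin{equation}\label{vd}
E\int_0^\rho|v_s|^2ds\le\frac{\|\gamma\|_G^2}{n},\qquad
\Big\|\int_0^\rho d_s\,ds\Big\|_2\le C\Big\{D(\gamma)+\frac{\|\gamma\|_G}{\sqrt n}\Big\}.
\end{equation}
Take $\gamma$ from Lemma \ref{l1}(ii) with $t=\sqrt n$, so that the expression in braces is at most $\omega_n$. Since $\|m_s-[v_s]\|_*\le e_s+d_s$, Lemma \ref{l2}, (\ref{stop}) and (\ref{vd}) give
\[
\|\eps_t\|_2\le C\omega_n+C\int_0^t\|\eps_s\|_2\,ds .
\]
By Gronwall's inequality and (\ref{stop}),
\begin{equation}\label{rate}
\|\eps_\rho\|_2+\|e_\rho\|_2\le C\omega_n .
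\end{equation}
As $|\hS(r)-\SG(r)|\le\|1\|_\B\,e_\rho$, this proves (a) and the first claim of (b).

For the second claim, use (\ref{modulus}) to choose $f$ with
\begin{equation}\label{f}
\|f\|_\Ls\le1,\qquad n\|f\|_G^2\le1,\qquad \ell(f)\ge\omega_n/2 .
\end{equation}
Apply $S_s\mu=(S_s\mu-m_s)+(m_s-[w_s])+[w_s]$ to $f_s/S_s$ and integrate over $s$. Lemma \ref{l2} and the Cauchy--Schwarz inequality give
\[
\omega_n/2\le C(e_\rho+\eps_\rho)+\eps_\rho\Xi,\qquad
\Xi^2=\sum_i\int_0^\rho A_i(s)\frac{f_s(X_i)^2}{S_s(X_i)^2}\,ds,\qquad E\Xi^2\le C .
\]
Let $\zeta>0$. The event $\{\eps_\rho<\zeta\omega_n\}$ is empty unless $\zeta\omega_n>n^{-1/2}$. In that case put $\varsigma=\rho\wedge\inf\{s:\eps_s\ge\zeta\omega_n\}$, so that $Ee_\varsigma^2\le C\zeta^2\omega_n^2$ by (\ref{stop}). On the event, $\varsigma=\rho$ and $\omega_n/2\le C(e_\varsigma+\zeta\omega_n)+\zeta\omega_n\Xi$. Markov's inequality now gives $\Pr(\eps_\rho<\zeta\omega_n)\le C\zeta^2$. By (a), the probability in (b) is at most $C\zeta^2+C/(t\zeta)^2$. Take $\zeta=t^{-1/2}$. \qed

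\subsection*{A.3 Proof of Theorem \ref{t1}(c) and (d)}
For $\lambda,\lambda'\in\Ls_+$, the Kullback--Leibler divergence between the distributions of the data is
\begin{equation}\label{kl}
n\int_0^\rho\mu\Big[S_sG_s\Big\{\lambda_s\log\frac{\lambda_s}{\lambda'_s}-\lambda_s+\lambda_s'\Big\}\Big]ds
\le\frac{n\|\lambda-\lambda'\|_G^2}{\inf\lambda'},
\end{equation}
because $\log x\le x-1$. Take $f$ as in (\ref{f}) and put $\lambda'_s=\lambda_s-tf_s/S_\rho$. We can fix $t>0$, depending only on the constants listed in (c), such that $\|\lambda'-\lambda\|_\Ls\le\eta$, $\lambda'\ge\underline\lambda/2$, and (\ref{kl}) is at most $1/8$. By Pinsker's inequality, the total variation distance is then at most $1/4$. Since $e^x-1\ge x$,
\[
\SG(\rho;\lambda')-\SG(\rho;\lambda)
=\mu\Big[S_\rho\Big\{\exp\Big(\frac t{S_\rho}\int_0^\rho f_s\,ds\Big)-1\Big\}\Big]\ge t\,\ell(f)\ge t\omega_n/2 .
\]
No estimate is at distance less than $t\omega_n/4$ from both values. The two error probabilities therefore sum to at least $3/4$, which proves (c).

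The set in (d) is contained in the union over $j\ge1$ of
\[
F_j=\big\{\lambda\in\Ls_+:{\Pr}_\lambda\{|\hat\theta_n-\SG(\rho;\lambda)|>jr_n\}\le1/4\text{ for all }n\ge j\big\}.
\]
For fixed $n$, the distribution of the data is continuous in $\lambda$ in total variation, by (\ref{kl}). The target $\SG(\rho;\lambda)$ is continuous too. Each probability above is thus lower semicontinuous, and $F_j$ is closed in $\Ls_+$. By (c) and $r_n=o(\omega_n)$, it contains no ball. \qed

\subsection*{A.4 A linear expansion}
\begin{lemma}\label{l3}
Suppose that $\omega_n\to0$ and that (\ref{rep}) holds, with its third relation weakened to $\|g_n\|_G=O(\sqrt n\,\omega_n)$. If $\tilde g_n$ is deterministic and $\|\tilde g_n-g_n\|_G=o(\sqrt n\,\omega_n)$, then
\[
\sup_{r\le\rho}\Big|\hS(r)-\SG(r)-\frac1n\sum_i\xi_i(r;\tilde g_n)\Big|=o_p(\omega_n).
\]
The hazard may depend on $n$, subject to (C3) with fixed $L$.
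\end{lemma}

\begin{proof}
We suppress the index $n$ in $\omega_n,\gamma_n,g_n$, and unmarked integrals are over $s\in[0,\rho]$. Define $v_s$ and $d_s$ by (\ref{v}). By Lemma \ref{l2}, (\ref{vd}) and (\ref{rate}), the quantities $\eps_\rho$, $e_\rho$, $\int b_s$ and $\int d_s$ are $O_p(\omega)$, while $\int|w_s|^2$ and $\int|v_s|^2$ are $O_p(\omega^2)$. We will show that
\begin{equation}\label{goal}
\int b_s=o_p(\omega),\qquad \int|w_s-v_s|^2=o_p(\omega^2).
\end{equation}

\emph{Step 1: $w_s-v_s$ is nearly orthogonal to $v_s$.}
Put $\bar v_{s,i}=n^{-1}A_i(s)g_s(X_i)$. Then $E\int|v_s-\bar v_s|^2\le\|\gamma-g\|_G^2/n=o(\omega^2)$. Moreover, for almost every $s$,
\[
|(w_s-v_s)^\top\bar v_s|=n^{-1}|([w_s]-[v_s])(g_s)|\le n^{-1}\|g\|_\Ls\,(b_s+e_\rho+d_s).
\]
Since $n^{-1}\|g\|_\Ls=o(\omega)$, these two bounds give
\begin{equation}\label{orth}
\int|(w_s-v_s)^\top v_s|=o_p(\omega^2).
\end{equation}

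\emph{Step 2: a small change of $v_s$ removes its random imbalance.}
By (\ref{dec}),
\begin{gather*}
m_s-[v_s]=B_s+S_s(\mu-\gamma_sG_s\mu)+\nu_s,\\
\nu_s=S_s(\mu_n-\mu)-S_sW_s-([v_s]-\gamma_sS_sG_s\mu).
\end{gather*}
Let $\phi$ be a bounded, measurable, deterministic function on $\X$ with values in $\mathbb R$ or $\Hs$. The first and third terms of $\nu_s(\phi)$ are centered sums of independent variables. The second is a sum of orthogonal martingales with coefficients known at time zero. Their second moments, together with (\ref{vd}) and (\ref{rate}), give
\begin{equation}\label{phi}
E\int\|\nu_s(\phi)\|^2=O(\omega^2)\sup_x\|\phi(x)\|^2,
\end{equation}
uniformly in $\phi$.

Fix $\eta>0$. By compactness, $\X$ can be partitioned, apart from a $\mu$-null set, into finitely many Borel sets $E_j$ of positive measure such that $\|\delta_x-\delta_y\|_k\le\eta$ for $x,y\in E_j$. As $\B$ is dense in $L_1(\mu)$, there are $p_j\in\B$ with $\mu(|p_j-1_{E_j}/\mu(E_j)|)\le\eta$. Then $\|\delta_x-p_j\mu\|_k\le2\eta$ for $x\in E_j$.

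Put $\psi_s=\sum_j\nu_s(E_j)p_j$. Apply (\ref{phi}) to the function equal to $k(x,\cdot)-\int_\X k(y,\cdot)p_j(y)\mu(dy)$ for $x\in E_j$, and then to each $1_{E_j}$. This gives
\begin{equation}\label{psi}
E\int\|\nu_s-\psi_s\mu\|_k^2\le\eta^2O(\omega^2),\qquad \int\|\psi_s\|_\B^2=O_p(\omega^2),
\end{equation}
where the first $O(\omega^2)$ does not depend on $\eta$.

Let $\mathcal T=\{s:|v_s|+d_s\le\omega^{1/2}\}$. Its complement in $[0,\rho]$ has Lebesgue measure $O_p(\omega^{1/2})$. Define $u_s\in\mathcal W_s$ by
\[
u_{s,i}=1_{\mathcal T}(s)\,v_{s,i}\,\psi_s(X_i)/S_s(X_i).
\]
Then $|u_s|\le C\omega^{1/2}\|\psi_s\|_\B$. On $\mathcal T$, the measure $[u_s]-\psi_s\mu=(\psi_s/S_s)([v_s]-S_s\mu)$ has norm at most $C\omega^{1/2}\|\psi_s\|_\B$. Off $\mathcal T$, its norm is at most $C\|\psi_s\|_\B$. By (\ref{psi}) and the Cauchy--Schwarz inequality,
\[
\int|u_s|^2=o_p(\omega^2),\qquad \int\|[u_s]-\psi_s\mu\|_*=o_p(\omega).
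\]
These two relations remain true if $\eta=\eta_n\to0$ slowly enough. For that choice, the first bound in (\ref{psi}) and $D(\gamma)=o(\omega)$ yield
\begin{equation}\label{imb}
\|m_s-[v_s+u_s]\|_*\le C\int_0^sb_t\,dt+R_s,\qquad R_s\ge0,\quad\int R_s=o_p(\omega).
\end{equation}

\emph{Step 3: comparison of the weights.}
Compare $w_s$ with $v_s+u_s$ in (\ref{w}), multiply by $\eps_s$, and use (\ref{imb}). For almost every $s$,
\begin{equation}\label{cmp}
\eps_sb_s+|w_s-v_s|^2\le\eps_s\Big(C\int_0^sb_t\,dt+R_s\Big)+Q_s,
\end{equation}
where $Q_s=2|(w_s-v_s)^\top v_s|+2|u_s||v_s|+|u_s|^2$. By (\ref{orth}), $\int Q_s=o_p(\omega^2)$.

Fix $\zeta>0$. The set $\{s:\eps_s\le\zeta\omega\}$ is empty or an initial interval, and the integral of $b_s$ over it is at most $\zeta\omega$ by Lemma \ref{l2}. Dividing (\ref{cmp}) by $\eps_s$ elsewhere, we find
\[
\int_0^rb_s\,ds\le\zeta\omega+\int R_s+\frac1{\zeta\omega}\int Q_s+C\int_0^r\!\!\int_0^sb_t\,dt\,ds .
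\]
Gronwall's inequality gives $\int b_s\le e^{C\rho}\{\zeta\omega+o_p(\omega)\}$. Since $\zeta$ is arbitrary, the first part of (\ref{goal}) follows. Integrating (\ref{cmp}) gives the second.

\emph{Step 4: the expansion.}
Define $\tilde W$ as $W$, with $w_{s,i}$ replaced by $\tilde v_{s,i}=n^{-1}A_i(s)\tilde g_s(X_i)$. By (\ref{goal}) and $\|\tilde g-\gamma\|_G=o(\sqrt n\,\omega)$, we have $\int|w_s-\tilde v_s|^2=o_p(\omega^2)$. As in (\ref{comp}), the compensator $\Gamma$ of $\|W-\tilde W\|_k^2$ thus satisfies $\Gamma_\rho=o_p(\omega^2)$. Lenglart's inequality \cite{abgk} states that, for all $x,y>0$,
\[
\Pr\Big(\sup_{t\le\rho}\|W_t-\tilde W_t\|_k^2\ge x\Big)\le y/x+\Pr(\Gamma_\rho\ge y).
\]
Hence $\sup_t\|W_t-\tilde W_t\|_k=o_p(\omega)$. Also $\sup_t\|B_t\|_*=o_p(\omega)$ by (\ref{goal}). Evaluating (\ref{dec}) at the constant function $1$ completes the proof.
\end{proof}

\subsection*{A.5 Proofs of Theorems \ref{t2} and \ref{t3}}
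\begin{proof}[Proof of Theorem \ref{t2}]
If $\I<\infty$, Lemmas \ref{l1} and \ref{l3} with $\tilde g_n=1/G$ give the expansion. The function $\xi(r;1/G)$ is built from
\[
S_r(X),\qquad \int_0^r\frac{dN(s)}{S_s(X)G_s(X)},\qquad \int_0^r\frac{A(s)\lambda_s(X)}{S_s(X)G_s(X)}\,ds .
\]
Each family is monotone and right-continuous in $r$, hence a pointwise measurable VC-subgraph class. The first is bounded. At $r=\rho$, the second has second moment $\ell\{\lambda/(SG)\}\le C\I$. The third differs from it by a martingale with that same second moment, so it also has a square-integrable envelope. The product of the first class with the difference of the other two therefore has polynomial uniform covering numbers and a square-integrable envelope. Such a class is Donsker \cite[Theorem 2.5.2]{vw}. The martingale isometry gives the covariance.

If $\I=\infty$, then $n^{-1/2}=o(\omega_n)$ by Lemma \ref{l1}(i), and Theorem \ref{t1}(d) applies. By Baire's theorem, the hazards at which the estimator fails are dense in $\Ls_+$.
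\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
In (a) and (b) we let $\lambda$ depend on $n$ within the stated bounds, which gives uniformity. Write $\xi_{ni}=\xi_i(\rho;g_n)$ and $\varphi_s=S_\rho^2\lambda_s/S_s$, and define
\[
n\sigma_n^2=E\xi_{n1}^2={\rm var}\{S_\rho(X)\}+\langle g_n,\varphi g_n\rangle_G .
\]
As $\varphi$ is bounded above and away from zero, (\ref{rep}) gives $\sigma_n\asymp\omega_n$. It also gives $|\xi_{ni}|\le C(1+\|g_n\|_\Ls)=o(n\sigma_n)$. Lemma \ref{l3} and Lindeberg's theorem prove (a).

For $n\ge2$, (\ref{modulus}) gives $\omega_n\le\omega_{\lfloor n/2\rfloor}\le\sqrt3\,\omega_n$. Lemma \ref{l3} therefore applies to the half-sample with the same $\gamma_n$ and $g_n$. Up to $o_p(\sigma_n)$, the difference $\hS^\dagger(\rho)-\hS(\rho)$ is then the half-sample mean of the $\xi_{ni}$ minus their full mean $\bar\xi_n$. The bound on $\xi_{ni}$ and Chebyshev's inequality give
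\[
\frac{\sum_i(\xi_{ni}-\bar\xi_n)^2}{n^2\sigma_n^2}\to_p1,\qquad
\frac{\max_i(\xi_{ni}-\bar\xi_n)^2}{\sum_i(\xi_{ni}-\bar\xi_n)^2}\to_p0 .
\]
By the first relation, the conditional variance of the difference of means is $\sigma_n^2\{1+o_p(1)\}$. The second is sufficient for asymptotic normality of the mean of a simple random sample whose sampling fraction tends to $1/2$ \cite{hajek}. Hence $\hat c_n/\sigma_n$ converges in probability to the 97.5\% normal quantile, proving (b).

For (c), fix $\lambda$ and put
\[
h_s=\frac{S_\rho\,g_{n,s}}{n\sigma_nS_s},\qquad \lambda^t=\lambda(1-th),\quad t\in\mathbb R .
\]
Then $\|h\|_\Ls\to0$ and $\|h\|_G=O(n^{-1/2})$. In particular, each $\lambda^t$ eventually lies in the neighborhood in (c). Since $n\sigma_n^2\to\infty$, we have $n\langle h,S\lambda h\rangle_G=\langle g_n,\varphi g_n\rangle_G/(n\sigma_n^2)\to1$. The log likelihood ratio of $\lambda^t$ to $\lambda$ is
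\[
-t\sum_i\int_0^\rho h_s(X_i)\,dM_i(s)-\frac{t^2}2\{1+o(1)\}\sum_i\int_0^\rho h_s(X_i)^2\,dN_i(s).
\]
Both sums have uniformly negligible independent terms. The first tends in distribution to $N(0,1)$, and the second tends in probability to $1$. These experiments thus converge to the shift experiment $N(t,1)$.

Expanding the exponential in (C3) gives
\[
\SG(\rho;\lambda^t)-\SG(\rho;\lambda)=t\,\ell(\varphi g_n)/(n\sigma_n)+O\{\ell(h^2)\}.
\]
For every $f\in\Ls$ we have $|\ell(f)-\langle\gamma_n,f\rangle_G|\le D(\gamma_n)\|f\|_\Ls$. By (\ref{rep}), it follows that
\begin{gather*}
\ell(\varphi g_n)=\langle g_n,\varphi g_n\rangle_G+o(n\omega_n^2)\sim n\sigma_n^2,\\
\ell(h^2)\le\|\gamma_n\|_G\|h\|_G\sup|h|+o(\omega_n)=o(\omega_n).
\end{gather*}
The target therefore moves by $t\sigma_n+o(\sigma_n)$, and $\{\hat\theta_n-\SG(\rho;\lambda)\}/\sigma_n$ is an estimator of $t+o(1)$. For the loss $x^2\wedge a$, the local asymptotic minimax theorem \cite[Theorem 3.11.5]{vw} bounds its limiting maximal risk below by $E\{N(0,1)^2\wedge a\}$. Letting $a\to\infty$ proves (c).
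\end{proof}

\subsection*{A.6 Proof of Corollary \ref{cor}}
Constants may now depend on the quantities in (E1) and (E2). Put $y=\tau-st_0$. By (E2) and monotonicity, $G_s(x)\asymp y^\kappa$ for $y>0$, and $G_s(x)=0$ for $y\le0$. If $\rho<\tau/t_+$, then $G$ is bounded away from zero. If $\rho>\tau/t_+$, a smooth nonnegative bump $f$ supported in $\{y<0\}$ has $\|f\|_G=0$ and $\ell(f)>0$, so $\inf_n\omega_n>0$.

Let $\rho=\tau/t_+$, and in this proof write $u=\rho-s$ and $v=t_+-t_0$. Then $y=t_0u+\rho v\asymp u+v$. Given $(Z,V)$, the measure $ds\,d\mu$ is comparable to $v^{\beta-1}du\,dv$. Hence $\I$ is finite exactly when $\int_0^1y^{\beta-\kappa}dy$ is, that is, when $\kappa<\beta+1$.

Now let $\kappa\ge\beta+1$. For large $t$, put $h=t^{-2/(2\alpha+\beta+\kappa+1)}$. Let $J(h)$ be the integral of $1/G$ with respect to $ds\,d\mu$ outside the corner $\{u\le h,\ v\le h\}$. Then
\[
J(h)\asymp\log(1/h)\quad(\kappa=\beta+1),\qquad J(h)\asymp h^{\beta+1-\kappa}\quad(\kappa>\beta+1).
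\]

For the upper bound, let $\|f\|_\Ls\le t$ and $\|f\|_G\le1$. The part of $\ell(f)$ outside the corner is at most $J(h)^{1/2}$. As a function of $v\in[0,2h]$, $f$ is within $Cth^\alpha$ of a polynomial $p$ of degree less than $\alpha$. Equivalence of norms and rescaling give $\sup_{[0,h]}|p|\le Ch^{-1}\int_h^{2h}|p|\,dv$. Therefore
\[
\int_0^h|f|v^{\beta-1}dv\le Cth^{\alpha+\beta}+C\int_h^{2h}|f|v^{\beta-1}dv .
\]
Integrate over $u\le h$ and $(Z,V)$, and apply the Cauchy--Schwarz inequality to the last term. Since $th^{\alpha+\beta+1}=h^{(\beta+1-\kappa)/2}$, we get
\begin{equation}\label{up}
\Omega(t)\le J(h)^{1/2}+Ch^{(\beta+1-\kappa)/2}.
\end{equation}

For the lower bound, take $f=c_0^{-1}(y+h)^{-\kappa}$. Direct integration and differentiation give
\[
\ell(f)\asymp\|f\|_G^2\asymp J(h),\qquad \|f\|_\Ls\le Ch^{-\kappa-\alpha}=Cth^{(\beta+1-\kappa)/2}.
\]
A fixed multiple of $f/\|f\|_G$ is thus admissible in (\ref{modulus}). With (\ref{up}), this shows that $\Omega(t)\asymp J(h)^{1/2}$. Setting $t=\sqrt n$ gives the stated rates.

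It remains to prove slow variation when $\kappa=\beta+1$. For fixed $a$, the region $\{y\le ah\}\cup\{y\ge1/a\}$ contributes $O(1)$ to each of $\ell(f)$, $\|f\|_G^2$ and $J(h)$. Outside this region, $fG$ is uniformly close to $1$ when $a$ is large, by (E2). Hence $\ell(f)\sim\|f\|_G^2\sim J(h)$. As $J(h)\to\infty$, the function $f/\|f\|_G$ is itself eventually admissible, so (\ref{up}) gives $\Omega(t)^2\sim J(h)$. Finally, $J$ is monotone and $J(h/2)-J(h)=O(1)$. Thus $J$, and with it $\Omega$, is slowly varying. \qed

\begin{thebibliography}{99}
\bibitem{vonhoff} Von Hoff DD. There are no bad anticancer agents, only bad clinical trial designs. \emph{Clin Cancer Res}. 1998;4:1079--1086.
\bibitem{chen} Chen L, Burkard M, Wu J, Kolesar JM, Wang C. Estimating the distribution of ratio of paired event times in phase II oncology trials. arXiv:2110.15846; 2021.
\bibitem{akritas} Akritas MG. Nearest neighbor estimation of a bivariate distribution under random censoring. \emph{Ann Statist}. 1994;22:1299--1327.
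\bibitem{nichetti} Nichetti F, H\"ullein J, du Rusquec P, et al. Benchmarking progression-free survival ratio as primary endpoint in precision oncology clinical trials. \emph{npj Precis Oncol}. 2025. doi:10.1038/s41698-025-01231-x.
\bibitem{zeng} Zeng D. Estimating marginal survival function by adjusting for dependent censoring using many covariates. \emph{Ann Statist}. 2004;32:1533--1555.
\bibitem{westling} Westling T, Luedtke A, Gilbert PB, Carone M. Inference for treatment-specific survival curves using machine learning. arXiv:2106.06602; 2021.
\bibitem{pham} Pham K, Hirshberg DA, Huynh-Pham PM, Santacatterina M, Lim SN, Zabih R. A stable and efficient covariate-balancing estimator for causal survival effects. arXiv:2310.02278; 2023.
\bibitem{mou} Mou W, Ding P, Wainwright MJ, Bartlett PL. Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240; 2023.
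\bibitem{donoho} Donoho DL. Statistical estimation and optimal recovery. \emph{Ann Statist}. 1994;22:238--270.
\bibitem{kallus} Kallus N. Generalized optimal matching methods for causal inference. \emph{J Mach Learn Res}. 2020;21(62):1--54.
\bibitem{hw} Hirshberg DA, Wager S. Augmented minimax linear estimation. \emph{Ann Statist}. 2021;49:3206--3227.
\bibitem{viviano} Viviano D, Bradic J. Dynamic covariate balancing: estimating treatment effects over time. arXiv:2103.01280; 2021.
\bibitem{efron} Efron B. The two sample problem with censored data. \emph{Proc Fifth Berkeley Symp Math Statist Probab}. 1967;4:831--853.
\bibitem{derooij} de Rooij S, van Erven T, Gr\"unwald PD, Koolen WM. Follow the leader if you can, hedge if you must. \emph{J Mach Learn Res}. 2014;15:1281--1316.
\bibitem{khan} Khan S, Tamer E. Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}. 2010;78:2021--2042.
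\bibitem{ma} Ma X, Wang J. Robust inference using inverse probability weighting. \emph{J Am Stat Assoc}. 2020;115:1851--1860.
\bibitem{triebel} Triebel H. \emph{Theory of Function Spaces}. Birkh\"auser; 1983.
\bibitem{wendland} Wendland H. \emph{Scattered Data Approximation}. Cambridge University Press; 2005.
\bibitem{abgk} Andersen PK, Borgan \O, Gill RD, Keiding N. \emph{Statistical Models Based on Counting Processes}. Springer; 1993.
\bibitem{vw} van der Vaart AW, Wellner JA. \emph{Weak Convergence and Empirical Processes}. Springer; 1996.
\bibitem{hajek} H\'ajek J. Limiting distributions in simple random sampling from a finite population. \emph{Publ Math Inst Hungar Acad Sci}. 1960;5:361--374.
\end{thebibliography}

\end{document}
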